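# Lifted smoothing with finite-dimensional noise: a Müntz-type criterion for stationary HJB equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolli and Gozzi solve stationary Hamilton–Jacobi–Bellman (HJB) equations in Hilbert spaces under a "lifted smoothing" hypothesis, which asks that a certain operator norm $\Lambda(t)$ be $O(t^{-\gamma})$ with $\gamma<1$. We ask when finitely many Brownian motions can produce this smoothing, and whether the HJB equation needs it.

We first show that, with finite-dimensional noise, integrability of $\Lambda$ at zero forces the lifted control to act along the lifted noise. We then take the control and noise operators equal. For every strongly continuous semigroup, the HJB equation has a mild solution for all bounded uniformly continuous lifted costs if and only if $\Lambda$ is integrable at zero. For analytic semigroups, this holds if and only if the observed response to the noise is spanned by exponential modes $\mu_n$, ordered by modulus, with $\sum_n\sqrt{n/(1+|\mu_n|)}<\infty$. For sectorial spanning modes that grow like $n^p$, $p>1$, we find $\Lambda(t)\asymp t^{-1/2-1/(p-1)}$, so the threshold is cubic growth.

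## 1 Introduction

This paper concerns the hypothesis behind the lifting method for HJB equations in infinite dimensions. Gozzi and Masiero [GM] introduced the method for finite horizon problems. Bolli and Gozzi [BG] developed it for stationary equations with a large discount, and Bolli and Fuchs [BF] removed the restriction on the discount.

The method replaces a state $x$ by its observed free trajectory $\Upsilon x=Pe^{\cdot A}x$. With $B$ the control operator and $Q_t$ the covariance of the stochastic convolution, it assumes that
$$\widehat\Lambda^{P,B}(t)=(\Upsilon Q_t\Upsilon^*)^{-1/2}\,\Upsilon e^{tA}B$$
is well defined and that
$$\|\widehat\Lambda^{P,B}(t)\|\le\kappa_0(t^{-\gamma}\vee1)\quad\text{for some }\gamma<1.\tag{1.1}$$

The wave equation in [BG, Section 6] is driven by finitely many Brownian motions. There $P$ is a spectral projection of finite rank, so the lifted state is finite-dimensional. This suggests two questions. *Can finitely many Brownian motions smooth an infinite-dimensional lifted state at an integrable rate? When they cannot, does only the method fail, or does the equation have no regular solution?*

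Write $G$ for the noise operator, which has finite rank. Our contribution has three parts.

- **The structure condition is forced.** An integrable rate implies $\operatorname{Im}\Upsilon B\subseteq\operatorname{Im}\Upsilon G$ (Proposition 3.1). With one Brownian motion, this reduces the study of (1.1) to $B=G$. We assume $B=G$ in the next two results, with any finite number of Brownian motions.
- **A spectral criterion.** An integrable rate implies that $t\mapsto\Upsilon e^{tA}G$ is spanned by exponential modes $\mu_n$ satisfying
$$\sum_n\sqrt{\frac{n}{1+|\mu_n|}}<\infty.\tag{1.2}$$
The converse holds when the modes lie in a sector, in particular for analytic semigroups. For sectorial spanning modes of power growth we also find the exact blow-up exponent (Theorem 3.8).
- **A converse to the existence theorem.** Fix any discount, bounded control set and bounded control cost. If the rate is integrable, the HJB equation has a unique mild solution for every bounded uniformly continuous function of $\Upsilon x$ taken as state cost. If it is not, there is no mild solution for a generic such cost (Theorem 4.4). No spectral assumption is needed here.

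Our main examples are parabolic equations of order $p$ on an interval, with one Brownian motion and a positive proportion of the eigenmodes both excited and observed. The rate is $t^{-3/2}$ for the heat equation and $t^{-5/6}$ for the fourth-order equation. The second example satisfies (1.1) with an infinite-dimensional lifted state.

Several earlier results are close to ours. Seidman [S] found the blow-up rates of fast controls in finite dimensions. The moment method [FR] gives null controllability of parabolic equations by a scalar control, and Liu and Xiang [LX] used it to prove the strong Feller property for the heat equation with one Brownian motion. That method rests on the Müntz condition $\sum1/\mu_n<\infty$, which is much weaker than (1.2).

By duality, our rate is the best constant in an endpoint inequality for exponential sums. For sums of $N$ non-growing exponentials on $[0,t]$, the order $N/\sqrt t$ is known from work of Halász, Kós, Denisov and Erdélyi; see [E]. Our upper bound borrows from that work the idea of using one annihilating factor per exponent. We need bounds for infinitely many exponents, together with lower bounds for every given sequence.

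When $B=G$, backward SDEs solve the HJB equation without smoothing for differentiable data and a large discount [FT]. Our negative result concerns costs that are only uniformly continuous. The nearest negative result we know is that of Dolera and Priola [DP], on a weighted gradient estimate for a linear equation with cylindrical noise. The existence half of Theorem 4.4 follows [BG, BF]. The new part is its converse.

The paper is organized as follows.

- Section 2 sets up the control problem.
- Section 3 proves the spectral criterion.
- Section 4 characterizes solvability of the HJB equation.
- Sections 5 and 6 treat wave and parabolic equations.

## 2 Abstract Formulation of the Control Problem

**Hypothesis 2.1** (in force throughout).

1. $H\subseteq\overline H$ are real separable Hilbert spaces, with continuous dense inclusion. The strongly continuous semigroup $e^{tA}$ on $H$ extends to one on $\overline H$, denoted in the same way.
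2. $K$ is a separable Hilbert space, $B\in\mathcal L(K,\overline H)$ and $G\in\mathcal L(\mathbb R^m,\overline H)$. The process $W$ is an $m$-dimensional Wiener process with its augmented filtration.
3. $P\in\mathcal L(H)$, and for some $\rho>0$ the map $x\mapsto Pe^{\cdot A}x$ extends to a bounded operator $\Upsilon$ from $\overline H$ to $L^2_\rho:=L^2((0,\infty),e^{-2\rho s}ds;H)$.
4. $U\subseteq K$ is nonempty, closed and bounded, and $\ell_1:U\to\mathbb R$ is bounded and Borel. We put $M=\sup_{u\in U}|u|$.

This is the setting of [BG] with finite-dimensional noise and with $\overline H$ a Hilbert space. We let $G$ take values in $\overline H$ in order to include boundary noise.

Admissible controls are the progressively measurable $U$-valued processes. The state is
$$X_t=e^{tA}x+\int_0^te^{(t-s)A}Bu_s\,ds+\int_0^te^{(t-s)A}G\,dW_s .$$
It has continuous paths in $\overline H$ because $G$ is Hilbert–Schmidt [DZ, Chapter 5]. For $\lambda>0$, set
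$$J(x;u)=\mathbb E\int_0^\infty e^{-\lambda t}\big[\ell_0(X_t)+\ell_1(u_t)\big]dt,\qquad V_\lambda[\ell_0](x)=\inf_uJ(x;u).$$

Let $Y$ be the closure of $\operatorname{Im}\Upsilon$ in $L^2_\rho$. The left shifts $S_t$ form a strongly continuous semigroup on $Y$, with generator $\mathbb A$. They satisfy $\|S_t\|\le e^{\rho t}$ and $\Upsilon e^{tA}=S_t\Upsilon$.

**Definition 2.2.** The space of *uniformly continuous lifted costs* is $\mathcal C=\{\phi\circ\Upsilon:\phi\in UC_b(Y)\}$, with the supremum norm. We identify it with $UC_b(Y)$.

The space $\mathcal C$ is contained in the class $\mathcal S^P_\infty(\overline H)$ of [BG]. Using the same control from two initial states shows that $V_\lambda$ maps $\mathcal C$ into itself. This map is $\lambda^{-1}$-Lipschitz.

Define
$$g(t)=\Upsilon e^{tA}G,\qquad L_t\theta=\int_0^tg(t-s)\theta(s)\,ds,\qquad\theta\in L^2(0,t;\mathbb R^m).$$
Then $g$ is norm continuous, $L_t^*\zeta=g(t-\cdot)^*\zeta$, and $\Upsilon Q_t\Upsilon^*=L_tL_t^*$.

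For any bounded operator $L$ between Hilbert spaces,
$$|(LL^*)^{-1/2}y|=\min\{\|\theta\|:L\theta=y\}=\sup\{\langle y,\zeta\rangle:\|L^*\zeta\|\le1\},\tag{2.1}$$
where all three terms are $+\infty$ when $y\notin\operatorname{Im}L$ [DZ, Appendix B]. Hence
$$\Lambda_B(t):=\|\widehat\Lambda^{P,B}(t)\|=\sup_{|k|\le1}\min\{\|\theta\|:L_t\theta=S_t\Upsilon Bk\}\in[0,\infty].$$
Extending $\theta$ by zero shows that $\Lambda_B$ is nonincreasing. Only its behaviour near $t=0$ therefore matters in (1.1).

## 3 Lifted Smoothing with Finite-Dimensional Noise

### 3.1 The structure condition is forced

**Proposition 3.1.** *If $\int_0^1\Lambda_B(t)\,dt<\infty$, then $\operatorname{Im}\Upsilon B\subseteq\operatorname{Im}\Upsilon G$.*

**Proof.** By monotonicity, $t\Lambda_B(t)\to0$ as $t\to0$. Let $\zeta\in D(\mathbb A^*)$ be orthogonal to $\operatorname{Im}\Upsilon G$. Then $g(s)^*\zeta=g(0)^*(S_s^*\zeta-\zeta)=O(s)$, so (2.1) gives
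$$|\langle S_t\Upsilon Bk,\zeta\rangle|\le Ct^{3/2}\Lambda_B(t)|k|\longrightarrow0 .$$
Thus $\langle\Upsilon Bk,\zeta\rangle=0$. A dense subspace meets a closed subspace of finite codimension densely, so these $\zeta$ are dense in $(\operatorname{Im}\Upsilon G)^\perp$. ∎

If the two images coincide, each of $\Upsilon B$ and $\Upsilon G$ factors boundedly through the other, and $\Lambda_B\asymp\Lambda_G$. When $m=1$, the only other possibility left by Proposition 3.1 is $\Upsilon B=0$.

**From now on, unless stated otherwise, $K=\mathbb R^m$ and $B=G$.** We write $\Lambda=\Lambda_G$ and $\omega=\rho+1$. A hat denotes the Laplace transform.

### 3.2 Modes and annihilators

The transfer function $\hat g(z)=\int_0^\infty e^{-zs}g(s)\,ds$ is holomorphic for $\operatorname{Re}z>\rho$.

**Definition 3.2.** Suppose $\hat g$ extends meromorphically to $\mathbb C$. The *modes* are the numbers $\mu$ such that $-\mu$ is a pole. We repeat each according to the order of the pole and list them so that $|\mu_1|\le|\mu_2|\le\cdots$. The list may be finite or empty. It is symmetric under conjugation, and $a_n:=\operatorname{Re}\mu_n+\omega\ge1$.

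We say that $g$ is *spanned by its modes* if $\hat g$ is meromorphic and each function $\langle g(\cdot)k,\zeta\rangle$ belongs to the closed span in $L^2_{\rm loc}[0,\infty)$ of the functions $s^je^{-\mu s}$. Here $\mu$ is a mode and $j$ is less than its multiplicity.

The modes are *sectorial* if $a_n\ge c(1+|\mu_n|)$ for some $c>0$.

**Remark 3.3.** For large $\operatorname{Re}z$ we have $\hat g(z)=\Upsilon(z-A)^{-1}G$. The modes are therefore sectorial if $e^{tA}$ is analytic on $\overline H$. A finite list is always sectorial.

Suppose $A$ is normal on $\overline H$ with compact resolvent, and let $\Pi_\mu$ be the eigenprojection for the eigenvalue $-\mu$. The eigenfunction expansion shows that $g$ is spanned by its modes. They are simple, and they are exactly the $\mu$ with $P\Pi_\mu G\ne0$.

An *annihilator of length $t$* is a real $m\times m$ matrix $\Phi$ of finite measures on $[0,t]$ such that
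$$\int_{[0,t]}g(t-s)\,\Phi(ds)=0,\qquad\det\hat\Phi\not\equiv0 .$$
Applying $S_{r-t}$ shows that $(g*\Phi)(r)=0$ for all $r\ge t$. In particular, $\Phi$ is also an annihilator of every greater length.

If $\Lambda(t)<\infty$, let $\Theta_t(\cdot)k$ be the solution of $L_t\theta=g(t)k$ of least norm. It is linear in $k$, and $I\delta_0-\Theta_t(s)\,ds$ is an annihilator of length $t$.

**Lemma 3.4.** *If $\Phi$ is an annihilator, then $\hat g$ is meromorphic and $(\det\hat\Phi)\,\hat g$ is entire. If there are annihilators of every positive length, then $g$ is spanned by its modes.*

**Proof.** Let $\Phi$ have length $t$, and put $T=mt$ and $D=\det\hat\Phi$. The function $g*\Phi$ is bounded and supported in $[0,t]$. Multiply its transform $\hat g\hat\Phi$ by the adjugate of $\hat\Phi$. This shows that $D\hat g$ is the transform of a bounded function supported in $[0,T]$, which proves the first assertion. Also, $D$ is the transform of a nonzero finite measure on $[0,T]$.

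For the second assertion we use factorization in the Hardy spaces $\mathcal H^p$ of the right half-plane [Ga, Chapter II]. Put $h(s)=e^{-\omega s}\langle g(s)k,\zeta\rangle$, a real function in $L^2(0,\infty)$. The functions
$$d(z)=e^{-Tz}D(\omega-z),\qquad d(z)\hat h(-z)$$
are transforms of finite measures on $[0,T]$, so they belong to $\mathcal H^\infty$.

The points $\mu_n+\omega$ are zeros of $d$, with multiplicity. They therefore define a Blaschke product $\mathcal B$, which does not depend on $t$, and $\mathcal B(z)\hat h(-z)$ is holomorphic for $\operatorname{Re}z>0$.

Since $d$ is entire, its singular inner factor is $e^{-\alpha z}$. We have $\alpha\le T$, because $d$ is the transform of a nonzero measure on $[0,T]$. Hence $e^{-Tz}\mathcal B(z)\hat h(-z)$ is a bounded function divided by an outer function. Its boundary values are square integrable, so it lies in $\mathcal H^2$ by Smirnov's theorem. Letting $t\to0$ gives $\mathcal B(z)\hat h(-z)\in\mathcal H^2$.

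On the imaginary axis this function equals $\mathcal B\overline{\hat h}$. A product of two $\mathcal H^2$ functions has integral zero over the axis, so $\hat h\perp\mathcal B\mathcal H^2$. This orthogonal complement is spanned by the reproducing kernels at the zeros of $\mathcal B$, with their derivatives according to multiplicity. These are the transforms of the functions $s^je^{-(\bar\mu+\omega)s}$, and the claim follows. ∎

### 3.3 Lower and upper bounds

**Proposition 3.5.** *There are $c_0,c_1>0$, depending only on $m$, with the following property. If $\hat g$ is meromorphic, $n\ge3m$ and $t|\mu_n|\le c_0n$, then*
$$\Lambda(t)\ge c_1\,n/\sqrt t .$$

**Proof.** Take $c_0=\frac14e^{-2m-1}$. We may assume $\Lambda(t)<\infty$. Put
$$F(z)=I-\int_0^1e^{-zs}\,t\Theta_t(ts)\,ds,\qquad D=\det F,\qquad a^2=t\int_0^t|\Theta_t(s)|_{HS}^2\,ds\le mt\Lambda(t)^2 .$$
It suffices to prove $a^2\ge c_0n^2/(6m)$, so we may assume $a\le n$.

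By Lemma 3.4, $D$ has the $n$ zeros $-t\mu_1,\dots,-t\mu_n$ in the disc $|z|\le r:=c_0n$. On $|z|=n$ we have $|D|\le(1+ae^n)^m\le e^{2mn}$. The maximum principle applied to $D(z)/\prod_{j\le n}(z+t\mu_j)$ gives
$$|D(z)|\le e^{2mn}\Big(\frac{2r}{n-r}\Big)^n\le e^{-n},\qquad|z|\le r.\tag{3.1}$$

The function $D$ is bounded in the right half-plane. So for $\sigma>0$, $\log|D(\sigma)|$ is at most the Poisson integral of $\log|D(i\xi)|$. Use (3.1) for $|\xi|\le r$, and use $\log|D|\le m\|I-F\|$ elsewhere.

For $\sigma\ge r$, the Poisson kernel gives mass at least $r/(2\sigma)$ to $[-r,r]$. Its $L^2$ norm is $(2\pi\sigma)^{-1/2}$. Cauchy–Schwarz and Plancherel's identity yield
$$\log|D(\sigma)|\le-\frac{nr}{2\sigma}+\frac{ma}{\sqrt\sigma}.$$

Choose $\sigma=\max(r,2a^2)$. Then $\|I-F(\sigma)\|\le a/\sqrt{2\sigma}\le\frac12$, so $|D(\sigma)|\ge2^{-m}$. It follows that
$$\frac{nr}{2\sigma}\le m\big(\log2+2^{-1/2}\big)<\frac{3m}2 .$$
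Thus $\sigma>nr/(3m)\ge r$. Therefore $2a^2=\sigma>c_0n^2/(3m)$. ∎

For the upper bound we multiply factors of modulus at most one on the imaginary axis. This makes their costs add.

**Lemma 3.6.** *Let $(w_n)$ be a finite or infinite sequence with $\operatorname{Re}w_n\ge0$. Let $\tau_n>0$ satisfy $\sum\tau_n\le t$ and*
$$\Sigma:=\sum_n\tau_n^{-1}e^{-\tau_n\operatorname{Re}w_n/4}<\infty .$$
*Then there is $\theta\in L^2(0,t;\mathbb C)$ with $\|\theta\|^2\le3\Sigma$ such that $1-\hat\theta$ vanishes at the points $-w_n$, counted with multiplicity.*

**Proof.** Let $q(s)=3(1-s)^2\mathbf 1_{[0,1]}(s)$, a probability density with mean $1/4$. We claim that $|1-\hat q|\le1$ on the imaginary axis. Direct integration gives
$$1-\hat q(z)=6z^{-3}\big(e^{-z}-1+z-z^2/2+z^3/6\big).$$
At $z=-ix$ the bracket is $R_1+iR_2$, where $R_1=\cos x-1+x^2/2$ and $R_2=\sin x-x+x^3/6$. For $x\ge0$,
$$(R_1^2+R_2^2)'=x^3R_1/3\le x^5/6 .$$
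Hence $R_1^2+R_2^2\le x^6/36$, and the claim follows by symmetry.

Define
$$\theta_n(s)=\frac{\beta_n}{\tau_n}\,q\Big(\frac s{\tau_n}\Big)e^{-is\operatorname{Im}w_n},\qquad\beta_n^{-1}=\int_0^1e^{s\tau_n\operatorname{Re}w_n}q(s)\,ds .$$
Then $\hat\theta_n(-w_n)=1$. Jensen's inequality gives $0<\beta_n\le e^{-\tau_n\operatorname{Re}w_n/4}\le1$. By the claim and convexity, $|1-\hat\theta_n|\le1$ on the imaginary axis, and hence in the right half-plane.

A finite product $F=\prod(1-\hat\theta_n)$ has the form $1-\hat\theta$, with $\theta$ bounded and supported in $[0,t]$. Since $|F|\le1$, we have $|1-F|^2\le2\operatorname{Re}(1-F)$. Plancherel's identity, the Poisson formula and monotone convergence give
$$\|\theta\|^2\le\frac1\pi\int_{\mathbb R}\operatorname{Re}\big(1-F(i\xi)\big)\,d\xi=\lim_{\sigma\to\infty}\sigma\operatorname{Re}\big(1-F(\sigma)\big).$$
Moreover,
$$|1-F(\sigma)|\le\sum_n|\hat\theta_n(\sigma)|\le\sigma^{-1}\sum_n\|\theta_n\|_\infty\le3\Sigma/\sigma .$$
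This proves the finite case. In the infinite case take a weak limit in $L^2(0,t)$. The value and the derivatives of $\hat\theta$ at a point are weakly continuous in $\theta$, so the zeros persist. ∎

**Proposition 3.7.** *Suppose $g$ is spanned by its modes. For $N\ge1$ put*
$$T_N=64\sum_{n>N}\frac{\log(n/N)}{a_n}.$$
*Then $\Lambda(t)\le5e^{\omega t}N/\sqrt t$ whenever $t>0$ and $t\ge T_N$.*

**Proof.** Apply Lemma 3.6 with $w_n=\mu_n+\omega$ and
$$\tau_n=\frac t{2N}\quad(n\le N),\qquad\tau_n=\frac{tN}{4n^2}+\frac{16\log(n/N)}{a_n}\quad(n>N).$$
Then $\sum\tau_n\le t/2+t/4+T_N/4\le t$, and
$$\Sigma\le\frac{2N^2}t+\sum_{n>N}\frac{4n^2}{tN}\Big(\frac Nn\Big)^4\le\frac{6N^2}t .$$

Put $\vartheta(s)=e^{\omega s}\theta(s)$. Then $1-\hat\vartheta$ vanishes at the points $-\mu_n$, with multiplicity. So each function $f(s)=s^je^{-\mu s}$ of Definition 3.2 satisfies
$$f(r)=\int_0^t\vartheta(s)f(r-s)\,ds,\qquad r\ge t.\tag{3.2}$$
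This identity passes to limits in $L^2_{\rm loc}$ for almost every $r$. For $f=\langle g(\cdot)k,\zeta\rangle$ it then holds at $r=t$ by continuity. Taking real parts gives $g(t)k=L_t(k\operatorname{Re}\vartheta)$, and $\|\vartheta\|\le\sqrt{18}\,e^{\omega t}N/\sqrt t$. ∎

### 3.4 The criterion

**Theorem 3.8.** *Assume Hypothesis 2.1 and $B=G$.*

1. *If $\int_0^1\Lambda<\infty$, then $g$ is spanned by its modes and (1.2) holds. Moreover, each half-plane $\{\operatorname{Re}\mu\le a\}$ contains only finitely many modes.*
2. *If $g$ is spanned by its modes, and these are sectorial and satisfy (1.2), then $\int_0^1\Lambda<\infty$.*
3. *Let $g$ be spanned by sectorial modes, let $p>1$, and put $\gamma_p=\frac12+\frac1{p-1}$. Then $\Lambda(t)=O(t^{-\gamma_p})$ as $t\to0$ if and only if $1+|\mu_n|\ge cn^p$ for some $c>0$. If there are infinitely many modes and $1+|\mu_n|\asymp n^p$, then $\Lambda(t)\asymp t^{-\gamma_p}$ as $t\to0$.*

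*In particular, for an analytic semigroup, (1.1) holds if and only if $g$ is spanned by its modes and $1+|\mu_n|\ge cn^p$ for some $c>0$ and $p>3$.*

**Proof.** (1) By monotonicity, $\Lambda(t)<\infty$ for every $t>0$. So $g$ is spanned by its modes, by Lemma 3.4. By the Riemann–Lebesgue lemma, $\det(I-\hat\Theta_1(z))\to1$ as $|z|\to\infty$ in any half-plane $\operatorname{Re}z\ge-a$. Hence $\hat g$ has only finitely many poles there.

Put $t_n=\min(1,c_0n/|\mu_n|)$. Proposition 3.5 gives
$$\Lambda(t)\ge c_1t^{-1/2}\,\#\{n\ge3m:t\le t_n\}.$$
Integrating, $\int_0^1\Lambda\ge2c_1\sum_{n\ge3m}\sqrt{t_n}$. This implies (1.2).

(2) The sequence $T_N$ is nonincreasing. Proposition 3.7 therefore gives, for $t\le1$,
$$\Lambda(t)\le Ct^{-1/2}\big(1+\#\{N:T_N>t\}\big).$$
It suffices to show that $\sum_N\sqrt{T_N}<\infty$. This is clear for a finite list of modes. Otherwise put $\nu_n=1+|\mu_n|$. Sectoriality and monotonicity of $\nu_n$ give
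$$T_{2^j}\le C\sum_{i\ge j}(i-j+1)\,2^i/\nu_{2^i}.$$
By subadditivity of the square root,
$$\sum_N\sqrt{T_N}\le\sum_j2^j\sqrt{T_{2^j}}\le C\sum_i\Big(\frac{2^i}{\nu_{2^i}}\Big)^{1/2}\sum_{j\le i}2^j\sqrt{i-j+1}\le C\sum_i\frac{2^{3i/2}}{\sqrt{\nu_{2^i}}}\le C\sum_n\sqrt{\frac n{\nu_n}} .$$

(3) If $\nu_n\ge cn^p$, then $T_N\le CN^{1-p}$. Proposition 3.7 with $N=\lceil(C/t)^{1/(p-1)}\rceil$ gives $\Lambda(t)=O(t^{-\gamma_p})$.

Conversely, assume this bound. Proposition 3.5 at $t=t_n$ gives $n\le Ct_n^{-1/(p-1)}$ for $n\ge3m$. For large $n$ this forces $t_n<1$ and $|\mu_n|\ge cn^p$.

Finally, suppose there are infinitely many modes and $|\mu_n|\le Cn^p$. For small $t$, Proposition 3.5 applies with $n=\lfloor(c_0/(Ct))^{1/(p-1)}\rfloor$ and gives the matching lower bound.

The last assertion follows from (1), (3) and Remark 3.3, since $\gamma_p<1$ exactly when $p>3$. ∎

## 4 Solvability of the Hamilton–Jacobi–Bellman Equation

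### 4.1 Mild solutions and verification

Let $P_t$ be the transition semigroup of the uncontrolled state, and let $R_\lambda=\int_0^\infty e^{-\lambda t}P_t\,dt$. Put
$$H_{CV}(p;u)=\langle p,u\rangle+\ell_1(u),\qquad H_{min}(p)=\inf_{u\in U}H_{CV}(p;u).$$
The function $H_{min}$ is $M$-Lipschitz. We write $\nabla^Gv(x)$ for the gradient at $k=0$ of $k\mapsto v(x+Gk)$.

**Definition 4.1** (as in [BG, Section 4.1]). A *mild solution* is a function $v\in C_b(\overline H)$ such that $\nabla^Gv$ exists, is bounded and continuous, and
$$v=R_\lambda\big[\ell_0+H_{min}(\nabla^Gv)\big].\tag{4.1}$$

The next two lemmas are of a familiar kind. For the first see [FG] and [BG, Section 5]. For changes of discount see [BF] and [FGS, Section 4.6]. We include short proofs under our hypotheses.

**Lemma 4.2.** *If $\ell_0\in\mathcal C$ and $v$ is a mild solution, then $v=V_\lambda[\ell_0]$.*

**Proof.** Put $f=\ell_0+H_{min}(\nabla^Gv)$. Fix a control $u$ and a uniform grid $(t_j)$ of $[0,T]$. Let $X'$ start at $x$, follow the uncontrolled equation between grid times, and jump at $t_j$ by $G\bar u_j$, where $\bar u_j=\int_{t_{j-1}}^{t_j}u_s\,ds$. The Markov property and $v=R_\lambda f$ give
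$$\mathbb Ee^{-\lambda T}v(X'_T)-v(x)=-\mathbb E\int_0^Te^{-\lambda s}f(X'_s)\,ds+\mathbb E\sum_je^{-\lambda t_j}\int_0^1\big\langle\nabla^Gv(X'_{t_j-}+rG\bar u_j),\bar u_j\big\rangle\,dr .$$
Since $s\mapsto e^{sA}G$ is norm continuous, $X'\to X$ uniformly on $[0,T]$ as the mesh tends to zero. Use dominated convergence and then let $T\to\infty$. With $p_s=\nabla^Gv(X_s)$, we obtain
$$J(x;u)-v(x)=\mathbb E\int_0^\infty e^{-\lambda s}\big[H_{CV}(p_s;u_s)-H_{min}(p_s)\big]ds\ge0.\tag{4.2}$$

For the reverse inequality, choose a Borel map $\psi:\mathbb R^m\to U$ with $H_{CV}(p;\psi(p))\le H_{min}(p)+\varepsilon$. On a uniform grid of $[0,\infty)$, define recursively $u_s=\psi(p_{t_j})$ for $s\in[t_j,t_{j+1})$. The bracket in (4.2) is then at most $\varepsilon+2M|p_s-p_{t_j}|$.

By the Arzelà–Ascoli theorem, all control convolutions lie in one compact subset of $C([0,T];\overline H)$. Hence $|p_s-p_{t_j}|\to0$ pathwise, locally uniformly in $s$, as the mesh tends to zero. This gives $V_\lambda[\ell_0]\le v+\varepsilon/\lambda$. ∎

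**Lemma 4.3.** *Let $\lambda'>\lambda$. The map $\Psi(\ell)=\ell+(\lambda'-\lambda)V_\lambda[\ell]$ is a homeomorphism of $\mathcal C$, and $V_\lambda[\ell]=V_{\lambda'}[\Psi\ell]$.*

**Proof.** Put $V=V_\lambda[\ell]$. The dynamic programming principle [FGS, Sections 2.3–2.4] gives, for all $u$ and $t$,
$$V(x)\le\mathbb E\Big[\int_0^te^{-\lambda s}\big(\ell(X_s)+\ell_1(u_s)\big)ds+e^{-\lambda t}V(X_t)\Big]\le J(x;u).$$
Integrate against $(\lambda'-\lambda)e^{-(\lambda'-\lambda)t}dt$ and take the infimum over $u$. This gives $V=V_{\lambda'}[\Psi\ell]$.

Thus $\Psi'(\ell')=\ell'-(\lambda'-\lambda)V_{\lambda'}[\ell']$ is a continuous left inverse of the continuous map $\Psi$. If $\ell=\Psi'\ell'$, then $V_\lambda[\ell]$ and $V_{\lambda'}[\ell']$ are both fixed points of the contraction $w\mapsto V_{\lambda'}[\ell+(\lambda'-\lambda)w]$. They are therefore equal, and $\Psi\ell=\ell'$. ∎

### 4.2 Integrable smoothing is necessary and sufficient

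**Theorem 4.4.** *Assume Hypothesis 2.1 and $B=G$, and fix $\lambda>0$.*

1. *If $\int_0^1\Lambda<\infty$, then for every $\ell_0\in\mathcal C$ the value function is the unique mild solution of (4.1).*
2. *If $\int_0^1\Lambda=\infty$, then for all $\ell_0$ in a dense $G_\delta$ subset of $\mathcal C$ the value function $V$ satisfies*
$$\sup_{x\in\overline H,\ k\ne0}\frac{|V(x+Gk)-V(x)|}{|k|}=\infty .$$
*For these costs (4.1) has no mild solution.*

In the proof we write the lifted state started from $y\in Y$ as $S_ty+\eta^u_t$, where
$$\eta_t^u=\int_0^tg(t-s)\,(u_s\,ds+dW_s).$$

**Proof of (1).** Let $\phi\in\mathcal C$. Since $g(t)k=L_t(\Theta_tk)$, the Cameron–Martin formula gives
$$\nabla^GP_t\phi(x)=\mathbb E\Big[\phi(S_t\Upsilon x+\eta_t^0)\int_0^t\Theta_t(s)^*\,dW_s\Big].$$
This function belongs to $\mathcal C^m$ and is bounded by $\Lambda(t)\|\phi\|_\infty$. By dominated convergence, $\nabla^GR_{\lambda'}$ maps $\mathcal C$ into $\mathcal C^m$ with norm at most $\int_0^\infty e^{-\lambda't}\Lambda(t)\,dt$.

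Choose $\lambda'>\lambda$ so that $M$ times this integral is less than one. Then
$$w\mapsto\nabla^GR_{\lambda'}\big[\Psi\ell_0+H_{min}(w)\big]$$
is a contraction of $\mathcal C^m$. Its fixed point gives a mild solution $v$ for the discount $\lambda'$ and the cost $\Psi\ell_0$. Lemmas 4.2 and 4.3 show that $v=V_\lambda[\ell_0]$.

Thus $v=R_{\lambda'}[f+(\lambda'-\lambda)v]$, with $f=\ell_0+H_{min}(\nabla^Gv)$. For this $f$, the equation has only one bounded Borel solution, and the resolvent identity shows that it is $R_\lambda f$. So $v$ solves (4.1). Uniqueness follows from Lemma 4.2. ∎

**Proof of (2).** *Step 1: reduction to a perturbation.* Let $\mathcal F_n$ be the set of costs whose value function satisfies
$$|V(y+g(0)k)-V(y)|\le n|k|\qquad\text{for all }y\in Y,\ k\in\mathbb R^m .$$
By continuity, it is equivalent to require this for $y\in\operatorname{Im}\Upsilon$. Each $\mathcal F_n$ is closed. By Baire's theorem and Lemma 4.2, it suffices to show that each $\mathcal F_n$ has empty interior.

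By Lemma 4.3 we may increase $\lambda$. We take $\lambda>\rho$, and below we impose further lower bounds that depend only on the system and on $M$.

Bounded Lipschitz functions are dense in $UC_b(Y)$. Fix such a function $\ell^*$ and a number $\varepsilon\in(0,1]$. We shall find $\phi\in\mathcal C$ with $\|\phi\|_\infty\le1$ for which $V=V_\lambda[\ell^*+\varepsilon\phi]$ has a difference quotient along $G$ as large as we please.

*Step 2: a comparison inequality.* Let $0<T\le1$, $|k|=1$ and $\delta>0$. Let $\theta\in L^2(0,T;\mathbb R^m)$ be extended by zero, and put
$$I(u)=\mathbb E\int_0^Te^{-\lambda t}\Big[\phi\big(S_ty+\eta^u_t+\delta g(t)k\big)-\phi\big(S_ty+\eta^u_t+\delta L_t\theta\big)\Big]dt .$$
We claim that
$$V(y+\delta g(0)k)-V(y)\ge\varepsilon\Big(\inf_uI(u)-E\Big)-C\delta.\tag{4.3}$$
Here $E=0$ if $L_T\theta=g(T)k$, and $E=2e^{-\lambda T}/\lambda$ otherwise. The constant $C$ may depend on $\theta$ and $\ell^*$, but not on $\phi$, $y$, $k$ or $\delta$.

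Indeed, $W+\delta\int_0^\cdot\theta$ is a Wiener process under an equivalent probability $\mathbb Q$ with $\mathbb E|d\mathbb Q/d\mathbb P-1|\le\delta\|\theta\|$. It generates the same filtration as $W$. So for every $u$, $V(y)$ is at most the $\mathbb Q$-expected cost of the control $u$ and the trajectory $S_ty+\eta^u_t+\delta L_t\theta$. Replacing $\mathbb Q$ by $\mathbb P$ changes this cost by at most $C\delta$.

Now subtract it from $J(y+\delta g(0)k;u)$. The terms with $\ell^*$ differ by at most $C\delta$, because $\lambda>\rho$. The terms with $\phi$ on $[T,\infty)$ differ by at most $\varepsilon E$, since the two trajectories coincide there when $L_T\theta=g(T)k$. This proves (4.3).

*Step 3: the case where, for some $T\le1$, there is no annihilator of length $T$.* For $\sigma>0$, the vectors $\hat\varphi(\sigma)$ with $\varphi\in\ker L_T$ do not span $\mathbb R^m$. Otherwise $m$ such functions would be the columns of an annihilator. Let $k$ be a unit vector orthogonal to all these vectors. Then
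$$e^{-\sigma\cdot}k\in(\ker L_T)^\perp=\overline{\operatorname{Im}L_T^*}.$$
So $f(s)=e^{\sigma s}k$ is a limit in $L^2(0,T;\mathbb R^m)$ of functions $f_\zeta=g(\cdot)^*\zeta$.

Take $y=0$, $\theta=0$, $\phi=\tanh\langle\zeta,\cdot\rangle$ and $\delta=(2M+2)/\sqrt{2\sigma}$. Then
$$I(u)=\mathbb E\int_0^Te^{-\lambda t}\big[\tanh(\xi_t+\delta\langle f_\zeta(t),k\rangle)-\tanh\xi_t\big]dt,\qquad\xi_t=\int_0^t\langle f_\zeta(t-s),u_s\,ds+dW_s\rangle .$$
This expression is Lipschitz in $f_\zeta\in L^2$, uniformly in $u$. Up to an arbitrarily small error, we may therefore replace $f_\zeta$ by $f$. The bracket is then nonnegative.

Put $s_t=\|f\|_{L^2(0,t)}$. Then $\delta e^{\sigma t}\ge(2M+2)s_t$. Also $\xi_t=s_t(N_t+r_t)$, where $N_t$ is standard normal and $|r_t|\le M$. The event $\{-M-2\le N_t\le-M-1\}$ has a probability $p_0>0$ that depends only on $M$. On this event the bracket is at least $\tanh s_t$. Hence, for every $u$, the expression is at least
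$$p_0\int_0^Te^{-\lambda t}\tanh s_t\,dt,$$
which tends to $p_0(1-e^{-\lambda T})/\lambda$ as $\sigma\to\infty$.

For large $\lambda$ this limit exceeds $2e^{-\lambda T}/\lambda$. The right side of (4.3) then stays above a positive constant while $\delta\to0$, as required.

*Step 4: the remaining case, and the choice of a clock.* Suppose now that there are annihilators of every length. By Lemma 3.4, $g$ is spanned by its modes. There are infinitely many, by Theorem 3.8(2), so some mode $\mu$ is nonzero. We shall start the system far out along this mode, so that a stationary cost can read the time from the state.

By analytic continuation,
$$S_r\hat g(z)=e^{rz}\hat g(z)-\int_0^re^{z(r-s)}g(s)\,ds .$$
The leading Laurent coefficient at $-\mu$ therefore gives a vector $e\ne0$ in the complexification of $Y$ with $S_re=e^{-\mu r}e$. Let $Y_0$ be the real span of $\operatorname{Re}e$ and $\operatorname{Im}e$. It is invariant under $S_r$. Since $\mu\ne0$, there are $y_0\in Y_0$ and $T\in(0,1]$ such that $t\mapsto S_ty_0$ is injective on $[0,T]$.

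Applying (2.1) after projecting onto $Y_0^\perp$, define
$$\Lambda_k^\flat(t)=\min\{\|\theta\|:g(t)k-L_t\theta\in Y_0\}=\sup\{\langle g(t)k,\zeta\rangle:\zeta\perp Y_0,\ \|L_t^*\zeta\|\le1\}.$$
This is nonincreasing in $t$. If $k_1,\dots,k_m$ is the standard basis of $\mathbb R^m$, then
$$\Lambda(2t)\le C\Big(t^{-1/2}+\sum_i\Lambda^\flat_{k_i}(t)\Big),\qquad t\le1.\tag{4.4}$$

To see this, let $g(t)k-L_t\theta\in Y_0$. On $[t,\infty)$, the function $g*(k\delta_0-\theta)$ is a combination of $e^{-\mu r}$ and $e^{-\bar\mu r}$. Lemma 3.6 with two exponents, used as in (3.2), gives a real $\vartheta\in L^2(0,t)$ with $\|\vartheta\|\le Ct^{-1/2}$ and
$$\big[g*(k\delta_0-\theta)*(\delta_0-\vartheta)\big](2t)=0 .$$
Thus $g(2t)k=L_{2t}(\theta+k\vartheta-\theta*\vartheta)$. Since $\|\vartheta\|_{L^1}\le C$, Young's inequality proves (4.4).

*Step 5: construction of the cost.* Fix a unit vector $k$. Let $\beta\ge0$ be continuous, compactly supported in $(0,T)$, and strictly less than $\Lambda_k^\flat$ on its support. At each $t\in\operatorname{supp}\beta$ there is $\zeta\perp Y_0$ with
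$$\|L_t^*\zeta\|<1,\qquad\langle g(t)k,\zeta\rangle>\beta(t).\tag{4.5}$$
Both inequalities persist near $t$. By compactness, there are finitely many $\zeta_j\perp Y_0$ and nonnegative $\chi_j\in C_c(0,T)$ such that $\zeta_j$ satisfies (4.5) on $\operatorname{supp}\chi_j$, and $\sum\chi_j\le1$ with equality on $\operatorname{supp}\beta$.

Since $t\mapsto S_ty_0$ is injective, Tietze's theorem gives nonnegative $\tilde\chi_j\in C_c(Y_0)$ with $\sum\tilde\chi_j\le1$ and $\tilde\chi_j(S_ty_0)=\chi_j(t)$ on $[0,T]$. Let $\Pi$ be the orthogonal projection onto $Y_0$. For $R>0$ take
$$\phi(w)=\sum_j\tilde\chi_j(\Pi w/R)\,\tanh\langle\zeta_j,w\rangle,\qquad y=Ry_0 .$$
Then $\phi\in\mathcal C$ and $\|\phi\|_\infty\le1$.

The vectors $\zeta_j$ are orthogonal to $S_ty$, and $\mathbb E|\eta_t^u|$ is bounded uniformly in $u$ and $t\le T$. So as $R\to\infty$, $I(u)$ converges uniformly in $u$ to
$$\sum_j\int_0^Te^{-\lambda t}\chi_j(t)\,\mathbb E\Big[\tanh\big(\xi_t^j+\delta\langle g(t)k,\zeta_j\rangle\big)-\tanh\big(\xi_t^j+\delta\langle L_t\theta,\zeta_j\rangle\big)\Big]dt,$$
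where $\xi^j_t=\langle\zeta_j,\eta^u_t\rangle$.

On $\operatorname{supp}\chi_j$, (4.5) gives $|\langle L_t\theta,\zeta_j\rangle|\le\|\theta\|$ and $\|\xi_t^j\|_{L^2(\Omega)}\le1+M$. In particular $|\xi_t^j|\le2+2M$ with probability at least $3/4$, whatever the control. Since $\tanh$ is increasing and $1$-Lipschitz,
$$\liminf_{R\to\infty}\,\inf_uI(u)\ge c_2\int_0^Te^{-\lambda t}\min\big(1,\delta\beta(t)\big)\,dt-\delta\|\theta\|,\qquad c_2=\frac{3}{4\cosh^2(2M+3)}.\tag{4.6}$$

*Step 6: conclusion.* Suppose first that $\Lambda(T)<\infty$. By (4.4), $\Lambda_k^\flat$ is not integrable at zero for some $k=k_i$. Fix $\theta$ with $L_T\theta=g(T)k$, so that $E=0$. We can choose $\beta$ with $\int\beta$ arbitrarily large, then $\delta\le1/\max\beta$, and then $R$ large. By (4.3) and (4.6), the difference quotient is at least
$$\varepsilon c_2e^{-\lambda T}\int_0^T\beta(t)\,dt-C,$$
with $C$ independent of $\beta$.

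Suppose instead that $\Lambda(T)=\infty$. By (4.4), $\Lambda_k^\flat=\infty$ on $(0,T/2]$ for some $k=k_i$. Take $\theta=0$ and $\beta=\chi/\delta$, where $\chi\in C_c(0,T/2)$ takes values in $[0,1]$ and is close to $1$ in $L^1(0,T/2)$. The right side of (4.6) is then at least $c_2(1-e^{-\lambda T/2})/(2\lambda)$. For large $\lambda$ this exceeds $2e^{-\lambda T}/\lambda$. So the increments in (4.3) stay above a positive constant as $\delta\to0$.

In both cases the difference quotients are arbitrarily large. ∎

**Remark 4.5.** Part (2) rules out a bounded gradient, which Definition 4.1 requires. It does not assert nondifferentiability at a given point. It concerns generic costs in $\mathcal C$, and makes no claim about the smaller class of costs of the form $\bar\ell(Px)$.

## 5 Example 1: Stochastic Wave Equation

Let $\mathcal O$ be a bounded smooth domain and let $H=\overline H=H_0^1(\mathcal O)\times L^2(\mathcal O)$. Take
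$$A(y,v)=(v,\Delta y),\qquad Gk=(0,\sigma k),\qquad\sigma\in\mathcal L(\mathbb R^m,L^2(\mathcal O)).$$
The operator $P\in\mathcal L(H)$ is arbitrary.

**Corollary 5.1.**

1. *Let $B=G$. Equation (4.1) has a mild solution for every $\ell_0\in\mathcal C$ if and only if $P\Pi_\mu G\ne0$ for only finitely many $\mu$.*
2. *Let $K=L^2(\mathcal O)$ and $Bv=(0,v)$, as in [BG, Section 6]. If $\int_0^1\Lambda_B<\infty$, then $\Upsilon$ has rank at most $2m$.*

**Proof.** The operator $A$ is skew-adjoint with compact resolvent, so all modes are imaginary. Part (1) follows from Remark 3.3 and Theorems 3.8 and 4.4.

For (2), Proposition 3.1 places every $\Upsilon(0,v)$ in $Z=\operatorname{Im}\Upsilon G$, which has dimension at most $m$. For $v\in H_0^1$ we have $(v,0)=A(0,v)$. Hence $\Upsilon(v,0)\in\mathbb A(Z\cap D(\mathbb A))$, which also has dimension at most $m$. ∎

The finite-dimensional lifted state in the wave example of [BG] is therefore forced by (1.1).

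## 6 Example 2: Parabolic Equations of Order $p$

Let $p>1$ and $H=\overline H=L^2(0,\pi)$. Let $A=-(-\Delta)^{p/2}$, where $\Delta$ is the Dirichlet Laplacian. For $b,v\in H$ and a scalar Brownian motion $W$, consider
$$dX_t=AX_t\,dt+b\,(u_t\,dt+dW_t),\qquad Px=\langle x,v\rangle v .$$
Write $b_n$ and $v_n$ for the sine coefficients of $b$ and $v$.

**Corollary 6.1.** *Suppose $\{n:b_nv_n\ne0\}$ has positive lower density, as it does for $b=v\equiv1$. Then*
$$\Lambda(t)\asymp t^{-\frac12-\frac1{p-1}}\qquad(t\to0).$$
*Equation (4.1) has a mild solution for every $\ell_0\in\mathcal C$ if and only if $p>3$.*

**Proof.** By Remark 3.3, the modes are the numbers $n^p$ with $b_nv_n\ne0$. They are sectorial and span $g$. The density assumption gives $\mu_n\asymp n^p$. Apply Theorems 3.8 and 4.4. ∎

For $p=4$, (1.1) holds with $\gamma=5/6$, although $\Upsilon$ has infinite rank and there is only one Brownian motion. For the heat equation the rate is $t^{-3/2}$, and a generic cost in $\mathcal C$ admits no mild solution. The sizes of the nonzero coefficients $b_nv_n$ play no role.

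**Remark 6.2.** The same proof covers the heat equation with Dirichlet control and noise at one endpoint. There $b_n$ is a nonzero constant times $n$. Take $\overline H$ to be the dual of $D((-A)^{3/4+\varepsilon})$, and take $v\in D((-A)^\alpha)$ with $\alpha>\frac14+\varepsilon$. Then $\Upsilon$ is bounded, and $\Lambda(t)\asymp t^{-3/2}$ whenever $\{n:v_n\ne0\}$ has positive lower density. The heat equation of [BG, Section 7] has infinite-dimensional interior noise and is not covered by our results.

**Remark 6.3.** Let $A$ be self-adjoint with compact resolvent, let $B=G$, and suppose the modes are $\mu_n=n^3\log^q(n+1)$ with $q\ge0$. By Theorems 3.8 and 4.4, the HJB equation is solvable for all costs in $\mathcal C$ exactly when $q>2$. Condition (1.1) fails for every $q$. Thus (1.2) is strictly weaker than the power bound assumed in [BG, BF].

## References

[BF] G. Bolli, F. Fuchs, *Projected evolutionary lifting and well-posedness of stationary Hamilton–Jacobi–Bellman equations in infinite dimensions*, arXiv:2605.05028.

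[BG] G. Bolli, F. Gozzi, *Lifting and partial smoothing for stationary HJB equations and related control problems in infinite dimensions*, arXiv:2510.25894.

[DP] E. Dolera, E. Priola, *A counterexample to $L^\infty$-gradient type estimates for Ornstein–Uhlenbeck operators*, arXiv:2210.06347.

[DZ] G. Da Prato, J. Zabczyk, *Stochastic Equations in Infinite Dimensions*, 2nd ed., Cambridge University Press, 2014.

[E] T. Erdélyi, *Inequalities for exponential sums*, arXiv:1602.02315.

[FG] S. Federico, F. Gozzi, *Verification theorems for stochastic optimal control problems in Hilbert spaces by means of a generalized Dynkin formula*, Ann. Appl. Probab. 28 (2018).

[FGS] G. Fabbri, F. Gozzi, A. Święch, *Stochastic Optimal Control in Infinite Dimension*, Springer, 2017.

[FR] H. O. Fattorini, D. L. Russell, *Exact controllability theorems for linear parabolic equations in one space dimension*, Arch. Rational Mech. Anal. 43 (1971).

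[FT] M. Fuhrman, G. Tessitore, *Infinite horizon backward stochastic differential equations and elliptic equations in Hilbert spaces*, Ann. Probab. 32 (2004).

[Ga] J. B. Garnett, *Bounded Analytic Functions*, Springer, 2007.

[GM] F. Gozzi, F. Masiero, *Lifting partial smoothing to solve HJB equations and stochastic control problems*, arXiv:2306.06016.

[LX] Z. Liu, S. Xiang, *A note on the strong Feller property via the moment method*, arXiv:2605.26439.

[S] T. I. Seidman, *How violent are fast controls?*, Math. Control Signals Systems 1 (1988).
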